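# On the amount of independence needed for almost sure bootstrap limit theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bootstrap when the $n$ draws from an i.i.d. sample of size $n$ are uniform but only $k$-wise independent. The almost sure central limit theorem of Giné and Zinn for empirical processes, indexed here by countable classes, holds with its necessary and sufficient conditions unchanged for every six-wise independent scheme. It can fail for five-wise independent schemes. For $k=4,5$ it holds for all schemes and all Donsker classes with a square integrable envelope $F$ of given law if and only if $P\{F>z\}=O(1/(z^2\log z))$. For a nondegenerate integrable $X$, the strong law for the bootstrap mean holds under all $k$-wise independent schemes if and only if $k\ge3$ and $E|X|^{k/(k-1)}<\infty$.

*AMS Subject Classifications:* Primary 60F15, 60F17; Secondary 62G09.

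*Keywords:* Bootstrap, $k$-wise independence, law of large numbers, empirical process.

## 1. Results and discussion

Let $X,X_1,X_2,\dots$ be independent and identically distributed. A *resampling scheme* is an array of random indices $I_{n1},\dots,I_{nm}\in\{1,\dots,n\}$, $m=m(n)$, $n\ge1$, independent of the data. We call it *$k$-wise independent* if any $k$ or fewer entries of a row are independent and uniformly distributed. Different rows may depend on each other in any way. Write $N_j=N_{nj}$ for the number of entries of row $n$ equal to $j$, and $P^*,E^*$ for probability and expectation given the data. For real observations the bootstrap mean is
$$\mu_n=\sum_{j=1}^n w_n(j)X_j,\qquad w_n(j)=N_j/m. \tag{1.1}$$

Efron's scheme is $k$-wise independent for every $k$. At the other extreme, if $m=n$ is prime, the values modulo $n$ of a uniformly chosen polynomial of degree less than $k$ form a $k$-wise independent row (Joffe, 1974). A whole resample is then determined by $k$ random residues.

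Strong laws for (1.1) under Efron's scheme go back to Athreya (1983). Csörgő (1992) approached them by the method of Etemadi (1981), using only the first two moments of the weights, and closed by suggesting that other weights with comparable moments would do as well. This would make pairwise independent draws sufficient. The aim of this paper is to determine how much independence is really needed, both for the strong law and for the almost sure central limit theorem on which the use of the bootstrap rests.

**Theorem 1.** *Let $X$ be real and integrable.*

(i) *If $k\ge3$, $p\ge k/(k-1)$, $E|X|^p<\infty$ and $\limsup n^{1/p}/m(n)<\infty$, then $\mu_n\to EX$ a.s. for every $k$-wise independent scheme.*

(ii) *If $k\ge3$ and $E|X|^{k/(k-1)}=\infty$, then $\limsup|\mu_n|=\infty$ a.s. for some $k$-wise independent scheme with $m(n)=n$.*

(iii) *There is a pairwise independent scheme with $m(n)=n$ under which $P\{\mu_n\to EX\}=0$ for every nondegenerate $X$.*

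By (iii), Csörgő's suggestion cannot be upheld. (In his argument, a series that has been bounded only along a geometric subsequence is summed over all $n$. We use no result of that paper.) For later work on Efron's scheme see Arenal-Gutiérrez, Matrán and Cuesta-Albertos (1996), Csörgő and Wu (2000) and the survey of Csörgő and Rosalsky (2003). Spencer and Miller (2022) treat negatively orthant dependent weights, a property that ours need not have.

For the main results we take $m(n)=n$ and let $X$ have values in any measurable space. Let $\mathcal F$ be a countable class of measurable functions with $Ef(X)=0$, $Ef^2(X)<\infty$ and finite envelope $F=\sup_{f\in\mathcal F}|f|$. Assume that $\mathcal F$ is pregaussian: the centered Gaussian process $G$ with covariance $Ef(X)g(X)$ has bounded paths that are uniformly continuous for the $L^2$ distance. Put
$$Z_j=(f(X_j))_{f\in\mathcal F},\qquad a_j=N_j-1,\qquad G_n^*=n^{-1/2}\sum_{j=1}^n a_jZ_j .$$
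The class is *Donsker* if $n^{-1/2}\sum_{j\le n}Z_j$ converges weakly to $G$ in $\ell^\infty(\mathcal F)$. The error of the bootstrap is
$$\beta_n=\sup_\psi|E^*\psi(G_n^*)-E\psi(G)|,$$
where $\psi$ runs over the 1-Lipschitz maps from $\ell^\infty(\mathcal F)$ to $[-1,1]$. As usual, $\beta_n\to0$ means that measurable majorants tend to zero. For Efron's scheme, Giné and Zinn (1990) proved that $\beta_n\to0$ a.s. if and only if
$$\mathcal F\text{ is Donsker}\quad\text{and}\quad EF^2(X)<\infty. \tag{1.2}$$

**Theorem 2.** *For every six-wise independent scheme, $\beta_n\to0$ a.s. if and only if (1.2) holds.*

The next theorem shows that six cannot be lowered, and describes what happens below it.

**Theorem 3.** (i) *Let the scheme be four-wise independent. If $\mathcal F$ is Donsker, then $\beta_n\to0$ in probability. If (1.2) holds and $V=F(X)$ satisfies*
$$\limsup_{z\to\infty}z^2(\log z)\,P\{V>z\}<\infty, \tag{1.3}$$
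*then $\beta_n\to0$ a.s.*

(ii) *Let $V\ge0$ be any random variable with $EV^2<\infty$ that violates (1.3). Then there are a distribution of $X$, a Donsker class with $F(X)$ distributed as $V$, and a five-wise independent scheme such that $\limsup\beta_n\ge1/4$ a.s.*

(iii) *There is a three-wise independent scheme for which $\liminf\beta_n>0$, whatever the data, as soon as $\mathcal F$ contains a function of positive variance.*

Variables as in (ii) exist: put mass $r^{-2}z_r^{-2}$ at $z_r=\exp(r^3)$, $r\ge1$, and the remaining mass at zero.

The closest earlier result is the extension of the Giné–Zinn theorem to exchangeable weights by Præstgaard and Wellner (1993). Our weights need not be exchangeable, and making them so by a uniform random permutation would take about as much randomness as an Efron resample. Nor can we apply a central limit theorem to the draws with the data held fixed, because $k$-wise independence does not imply one for any $k$ (Bradley and Pruss, 2009). Resampling designs that match low-order moments were studied, as a way of reducing simulation error, by Graham, Hinkley, John and Shi (1990).

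The number six arises as follows. Under $k$-wise independence, the empirical moments of the $N_j$ of order at most $k/2$ are nearly deterministic on every large fixed set of indices, while higher ones need not be. Multipliers in an infinite-dimensional central limit theorem need slightly more than a second moment (Ledoux and Talagrand, 1986). For convergence in probability it is enough to have this on average. Almost sure convergence also involves those rare $n$ for which the large observations occupy unfavorable positions, and there we need the third moment to concentrate.

The main step is Lemma 3 below, an inequality that holds for all but a fraction $n^{-2}$ of the orderings of an arbitrary sample. Its proof starts from Marton's (1986) device of conditioning on the exceptional event and using the chain rule for relative entropy. Lemma 1 uses two independent copies of the weights, as in Hoeffding (1952); for related results on typical weighted sums see Bobkov, Chistyakov and Götze (2020). That $k$-wise independence permits a count $N_j$ of order $n^{1/k}$, which lies behind Theorem 1(ii), was shown by Knudsen and Stöckel (2015).

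## 2. Proofs

We prove the positive statements first and construct the counterexamples afterwards. The letter $C$ denotes constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $(x)_s=x(x-1)\cdots(x-s+1)$.

For a $k$-wise independent row, $i\ne j$ and $s+t\le k$,
$$E(N_i)_s(N_j)_t=(m)_{s+t}\,n^{-s-t}. \tag{2.1}$$
Let $m=n$ and $k\ge2$. Then $EN_j^k\le C$,
$$\sum_j a_j=0\quad\text{and}\quad E\Big(\sum_j c_ja_j\Big)^2\le\sum_j c_j^2 \tag{2.2}$$
for all real $c_j$. If $2s\le k$, then (2.1) shows that the variables $(N_j)_s$ are nonpositively correlated, so that
$$\operatorname{Var}\Big(\sum_j c_j(N_j)_s\Big)\le C\sum_j c_j^2\qquad\text{for } c_j\ge0. \tag{2.3}$$
We use Bennett's inequality in the following form. If $S$ is a sum of independent centered variables bounded by $b$, and $\operatorname{Var}S\le v$, then
$$P\{|S|>t\}\le2\big(ev/(bt)\big)^{t/b}. \tag{2.4}$$

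**Proof of Theorem 1(i).** Since $(N)_k\ge(N/2)^k$ for $N\ge2k$, (2.1) gives
$$P\{w_n(j)\ge x\}\le\big(2/(nx)\big)^k\qquad\text{if } mx\ge2k. \tag{2.5}$$
Fix $0<\gamma<\min(1/p,1/4)$. The series $\sum n^{1-k(1-\gamma)}$ converges, so almost surely $\max_jw_n(j)\le n^{-\gamma}$ for large $n$.

Next fix $\eta>0$. Almost surely $\max_{j\le n}|X_j|=o(n^{1/p})=o(m)$, so for large $n$ (2.5) yields
$$P^*\{\max_j w_n(j)|X_j|>\eta\}\le\big(2/(n\eta)\big)^k\sum_{j\le n}|X_j|^k .$$
The sum of these bounds over $n$ is at most $C\sum_j|X_j|^kj^{1-k}$. This is finite a.s., because
$$\sum_jE\min(1,|X|^kj^{1-k})\le CE|X|^{k/(k-1)}.$$
Hence, almost surely for large $n$, $\mu_n$ equals the sum of the variables $Y_j=w_n(j)X_j1\{w_n(j)|X_j|\le\eta\}$.

Condition on weights with $\max_jw_n(j)\le n^{-\gamma}$. The $Y_j$ are then independent, and the mean of their sum is within $E|X|1\{|X|>\eta n^\gamma\}=o(1)$ of $EX$. With $q=\min(p,2)$, the variance of the sum is at most $\eta^{2-q}n^{-\gamma(q-1)}E|X|^q$. By (2.4), the sum deviates from its mean by more than $\varepsilon$ with probability $O(n^{-\gamma(q-1)\varepsilon/(2\eta)})$. For any $\varepsilon>0$ this is summable when $\eta$ is small enough. □

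From now on $m(n)=n$. Let $\mathcal F_\delta$ consist of the differences $f-g$ with $f,g\in\mathcal F$ and $E(f-g)^2(X)\le\delta^2$. Let $\|x\|_\delta$ be the supremum of $|x(f)-x(g)|$ over such pairs, so that $\|Z_j\|_\delta\le2F(X_j)$. Pregaussianity implies that $\mathcal F$ is totally bounded in $L^2$ and that $E\|G\|_\delta\to0$ as $\delta\downarrow0$.

Let $\zeta_j$ be random signs and let $\xi_j$ be symmetric with $P\{|\xi_j|>t\}=t^{-3}$ for $t\ge1$, all independent of each other and of everything else. We quote two results. If $\mathcal F$ is Donsker, then $EF(X)<\infty$ and
$$\omega(\delta):=\limsup_{n\to\infty} n^{-1/2}E\Big\|\sum_{j\le n}\zeta_jZ_j\Big\|_\delta\to0\qquad\text{as }\delta\downarrow0 \tag{2.6}$$
(van der Vaart and Wellner, 1996, Section 2.3). If (1.2) holds, then almost surely
$$\rho(\delta):=\limsup_{n\to\infty} n^{-1/2}E^*\Big\|\sum_{j\le n}\xi_jZ_j\Big\|_\delta\to0\qquad\text{as }\delta\downarrow0. \tag{2.7}$$
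This is the equicontinuity part of the almost sure multiplier theorem of Ledoux, Talagrand and Zinn, which applies because $\int_0^\infty P\{|\xi_1|>t\}^{1/2}dt<\infty$. See Ledoux and Talagrand (1988), or Theorem 2.9.7 and its proof in van der Vaart and Wellner (1996).

**Lemma 1.** *If $k\ge4$ and $\mathcal F$ is finite, then $\beta_n\to0$ a.s.*

*Proof.* Put $\theta=n^{-1/2}(a_1,\dots,a_n)$ and $\phi_n(y)=Ee^{i\langle\theta,y\rangle}$ for $y\in\mathbb R^n$. By (2.2),
$$|\phi_n(y)-\phi_n(y')|\le n^{-1/2}|y-y'|. \tag{2.8}$$
Let $Y=(f(X_j))_{j\le n}$, where $f(X)$ has mean zero and variance $\sigma^2$. It suffices to prove that $\phi_n(Y)\to e^{-\sigma^2/2}$ a.s. Indeed, we can apply this to the rational linear combinations of members of $\mathcal F$ and pass to all linear combinations by (2.8). By (2.8) and the ordinary strong law we may also assume that $|f|\le b<\infty$.

Let $\theta'$ be an independent copy of $\theta$. By (2.3), $|\theta|^2=n^{-1}\sum(N_j)_2\to1$ in probability. Moreover $E\sum\theta_j^4=O(1/n)$ and $E\langle\theta,\theta'\rangle^2\le1/n$. Lyapunov's theorem, applied conditionally to $\langle\theta,Y\rangle$ and $\langle\theta-\theta',Y\rangle$, gives
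$$E\phi_n(Y)\to e^{-\sigma^2/2},\qquad E|\phi_n(Y)|^2\to e^{-\sigma^2}.$$
Thus for $\varepsilon>0$ and large $n$, the set $\{y\in[-b,b]^n:|\phi_n(y)-e^{-\sigma^2/2}|\le\varepsilon\}$ contains $Y$ with probability at least $1/2$. By concentration for the Hamming distance, $Y$ can be moved into this set by changing at most $n^{2/3}$ coordinates, except with probability $2\exp(-n^{1/3}/2)$. By (2.8), such a change alters $\phi_n$ by at most $2bn^{-1/6}$. The Borel–Cantelli lemma completes the proof. □

Replacing each $f\in\mathcal F$ by a nearest point of a finite $\delta$-net, we obtain from Lemma 1 that for $k\ge4$,
$$\beta_n\le E^*\|G_n^*\|_\delta+E\|G\|_\delta+o(1)\quad\text{a.s.} \tag{2.9}$$
It remains to bound the first term. Its mean is easy to handle.

**Lemma 2.** *Let $k\ge3$, let $\mathcal F$ be Donsker and let $0<\tau_n\le\infty$. Then*
$$\limsup_{n\to\infty} n^{-1/2}E\Big\|\sum_{j\le n}a_jZ_j1\{F(X_j)\le\tau_n\}\Big\|_\delta\le C\omega(\delta).$$

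*Proof.* Since $\sum a_j=0$, we may center the truncated vectors. Write
$$a_j=\sum_{t\ge2}1\{N_j\ge t\}-1\{N_j=0\}.$$
This splits the sum into $\max_jN_j$ sums with constant coefficients. Given the indices, symmetrization and contraction bound the mean norm of such a sum with $l$ terms by
$$2E\Big\|\sum_{j\le l}\zeta_jZ_j\Big\|_\delta\le2(\omega(\delta)+\varepsilon)\sqrt l+C_{\varepsilon,\delta}.$$
Now use $E\#\{j:N_j\ge t\}\le Cnt^{-3}$ and $E\max_jN_j\le Cn^{1/3}$, and let $\varepsilon\downarrow0$. □

**Lemma 3.** *Let $z_1,\dots,z_n$ be elements of a seminormed space, and put*
$$R=E\Big\|\sum_i\xi_iz_i\Big\|,\qquad\Lambda_1=\sum_i\|z_i\|,\qquad\Lambda_2=\Big(\sum_i\|z_i\|^2\Big)^{1/2}.$$
*For each integer $K\ge2$ there are $C_K$ and $n_K$, depending only on $K$, such that for $n\ge n_K$ and any $k$-wise independent row, all but a fraction $n^{-2}$ of the permutations $\pi$ of $\{1,\dots,n\}$ satisfy*
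$$E\Big\|\sum_ia_{\pi(i)}z_i\Big\|\le C_KR+CK^{-1/2}\Lambda . \tag{2.10}$$
*Here $C$ is absolute. One may take $\Lambda=\Lambda_1$ if $k\ge3$, and $\Lambda=\Lambda_2$ if $k\ge6$.*

*Proof.* Let $\pi$ be independent of $a=(a_j)$ and uniformly distributed on a set of at least $n^{-2}n!$ permutations. We prove (2.10) with the expectation taken over $\pi$ as well. This shows that the permutations violating (2.10) cannot form such a set.

Divide $\{1,\dots,n\}$ into $K$ intervals of length at most $\lceil n/K\rceil$. Let $\mathcal P_i$ be the $\sigma$-field generated by the values $\pi(i')$ with $i'<i$ in the same interval as $i$. Let $q_i$ be the conditional law of $\pi(i)$ given $\mathcal P_i$, let $u_i$ be the uniform law on the points other than these values, and let $u$ be the uniform law on $\{1,\dots,n\}$. We regard these laws as vectors in $\mathbb R^n$. Fewer than $n/K$ points are excluded from the support of $u_i$, so
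$$u_i(j)\le2/n,\qquad|u_i-u|^2\le2/(Kn).$$

The relative entropy of $q_i$ with respect to $u_i$ is
$$\Delta_i=\sum_ju_i(j)\,\varphi\big(q_i(j)/u_i(j)\big),\qquad\varphi(x)=x\log x-x+1\ge0.$$
The restriction of $\pi$ to an interval has relative entropy at most $2\log n$ with respect to the restriction of a uniform permutation. By the chain rule,
$$\sum_{i=1}^nE\Delta_i\le2K\log n.$$

Let $B_i=\{j:q_i(j)>n^{-1/2}\}$, and let $r_i(j)=q_i(j)1\{j\notin B_i\}$. On $B_i$ we have $q_i/u_i\ge\sqrt n/2$. Hence $\Delta_i\ge\frac14q_i(B_i)\log n$ for large $n$, and
$$\sum_iP\{\pi(i)\in B_i\}\le8K. \tag{2.11}$$
From $\varphi(x)\ge(x-1)^2/(2\max(x,1))$ and $\#B_i\le\sqrt n$ we get
$$|r_i-u_i|^2\le2n^{-1/2}\Delta_i+4n^{-3/2}.$$
Consequently, for $n\ge n_K$,
$$\sum_iE|r_i-u|^2\le5/K,\qquad\sum_iE|r_i|^2\le7. \tag{2.12}$$

Introduce
$$b_i=a_{\pi(i)}1\{\pi(i)\notin B_i\},\qquad c_i=\sum_jr_i(j)a_j,\qquad\Gamma_i=\sum_jr_i(j)(N_j)_3 .$$
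Then $c_i=E(b_i\mid a,\mathcal P_i)$. With $d_i=(b_i-c_i)1\{\Gamma_i\le K\}$ we have
$$a_{\pi(i)}=a_{\pi(i)}1\{\pi(i)\in B_i\}+b_i1\{\Gamma_i>K\}+c_i1\{\Gamma_i\le K\}+d_i .$$
We bound the contributions of these four terms to (2.10) in turn.

*First term.* We have $E|a_j|\le1$ and $\max_i\|z_i\|\le R$. By (2.11) and the independence of $a$ and $\pi$, the contribution is at most $8KR$.

*Second term.* Since $Eb_i^2\le1$, the contribution is at most $\sum_i\|z_i\|P\{\Gamma_i>K\}^{1/2}$. For $k\ge3$ we have $E(\Gamma_i\mid\pi)\le1$, which gives the bound $K^{-1/2}\Lambda_1$. For $k\ge6$, (2.3) with $s=3$ and Chebyshev's inequality give $P\{\Gamma_i>K\}\le CK^{-2}E|r_i|^2$. The Cauchy–Schwarz inequality and (2.12) then give the bound $CK^{-1}\Lambda_2$.

*Third term.* By (2.2), $Ec_i^2\le E|r_i-u|^2$. By (2.12) the contribution is at most $(5/K)^{1/2}\Lambda_2$, and $\Lambda_2\le\Lambda_1$.

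*Fourth term.* Since $|a_j|^3\le1+2(N_j)_3$, we have $E(|b_i|^3\mid a,\mathcal P_i)\le3K$ on $\{\Gamma_i\le K\}$. Let $b_i'$ be a conditionally independent copy of $b_i$, and put $L=(24K)^{1/3}$. On this event $b_i-b_i'$ is conditionally symmetric, and by Markov's inequality its modulus is stochastically smaller than $L|\xi_1|$. If $\psi$ is convex and Lipschitz, then $\psi(t)+\psi(-t)$ is nondecreasing for $t\ge0$, so Jensen's inequality gives
$$E(\psi(d_i)\mid a,\mathcal P_i)\le E\psi(L\xi_1).$$
This also holds on $\{\Gamma_i>K\}$, where $d_i=0$. Within one interval we can therefore replace the $d_i$ by $L\xi_i$, from the last to the first, without decreasing $E\|\sum d_iz_i\|$. Each interval contributes at most $LR$.

This proves (2.10) with $C_K=8K+KL$. □

The right side of (2.10) is symmetric in $z_1,\dots,z_n$. Hence, if $z_j$ is the same function of $X_j$ for each $j\le n$, exchangeability of the data shows that with probability at least $1-n^{-2}$,
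$$E^*\Big\|\sum_{j\le n}a_jz_j\Big\|\le C_KR+CK^{-1/2}\Lambda. \tag{2.13}$$
Thus (2.13) holds almost surely for all large $n$, even if the function depends on $n$.

**Proof of Theorem 2.** Assume (1.2). Apply (2.13) with $z_j=Z_j$, the seminorm $\|\cdot\|_\delta$ and $\Lambda=\Lambda_2$. By the ordinary strong law,
$$\limsup_{n\to\infty}E^*\|G_n^*\|_\delta\le C_K\rho(\delta)+CK^{-1/2}(EF^2(X))^{1/2}\quad\text{a.s.}$$
Let $\delta\downarrow0$ along a sequence and then $K\to\infty$. By (2.7) and (2.9), $\beta_n\to0$ a.s.

Conversely, assume that $\beta_n\to0$ a.s. For $n\ge2$ we have $Ea_j^2\ge1/2$ and $Ea_j^4\le C$, so
$$P\{N_j=0\}=\tfrac12E|a_j|\ge c$$
for some absolute $c>0$. With probability at least $c/2$, therefore, at least $l=\lceil cn/2\rceil$ of the $a_j$ equal $-1$. Let $(X_j')$ be an independent copy of the data, with corresponding vectors $Z_j'$. Lévy's inequality, applied given the indices, yields
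$$P\Big\{\Big\|\sum_{j\le l}(Z_j-Z_j')\Big\|_\delta>2\varepsilon\sqrt n\Big\}\le\frac8c\,P\{\|G_n^*\|_\delta>\varepsilon\}.$$
The right side tends to zero as $n\to\infty$ and then $\delta\downarrow0$. By Chebyshev's inequality for the primed sum, the left side is at least
$$(1-\delta^2/\varepsilon^2)\,P\Big\{\Big\|\sum_{j\le l}Z_j\Big\|_\delta>3\varepsilon\sqrt n\Big\}.$$
As $l$ takes all large integer values, the empirical process is asymptotically equicontinuous, and $\mathcal F$ is Donsker.

Suppose that $EF^2(X)=\infty$, and write $\|\cdot\|$ for the norm of $\ell^\infty(\mathcal F)$. Since $\beta_n\to0$, there is an $L$ such that almost surely $P^*\{\|G_n^*\|>L\}<c/3$ for large $n$. Let $\widetilde G_n^*$ be $G_n^*$ with $X_n$ replaced by $X_n'$, and put
$$A_n=\{F(X_n)>(2L+1)\sqrt n\},\qquad A_n'=\{P^*\{\|\widetilde G_n^*\|>L\}<c/3,\ F(X_n')\le\sqrt n\}.$$
Almost surely $A_n$ occurs infinitely often. Also $P(A_n')\to1$, and $A_n'$ is independent of $(A_i)_{i\ge n}$. Decomposing according to the last $A_n$ that occurs in a finite range of $n$, we get
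$$P\Big(\bigcup(A_n\cap A_n')\Big)\ge P\Big(\bigcup A_n\Big)\min P(A_n').$$
So $A_n\cap A_n'$ occurs infinitely often a.s. On this event, $N_n=0$ implies $\|G_n^*-\widetilde G_n^*\|>2L$, whence $P^*\{\|G_n^*\|>L\}>2c/3$. This is a contradiction. □

**Proof of Theorem 3(i).** Convergence in probability follows from (2.9), (2.6) and Lemma 2 with $\tau_n=\infty$. Now assume (1.2) and (1.3). Fix $\eta>0$, put $\tau_n=\eta\sqrt n/\log n$, and split $G_n^*=G_n'+G_n''$ according as $F(X_j)\le\tau_n$ or not.

For $G_n'$ we use Talagrand's inequality in the form given by Massart (2000). Let $W=\sup|\sum_jg_j(X_j)|$, the supremum being over countably many $n$-tuples of centered functions with $|g_j|\le b$ and $\sum_jEg_j^2(X_j)\le v$. Then
$$P\{W>2EW+C(\sqrt{vx}+bx)\}\le e^{-x},\qquad x>0.$$
For $g\in\mathcal F_\delta$, let $\bar g$ be $g1\{F\le\tau_n\}$ minus its mean. The vector $a$ takes finitely many values and $\sum a_j=0$. Therefore $W=E^*\|G_n'\|_\delta$ has the above form, with
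$$g_j(x)=n^{-1/2}E\big(a_j\,\bar g^{\,a}(x)\big),$$
where $a\mapsto g^a$ runs over all maps into $\mathcal F_\delta$. We may take $b=4\eta/\log n$. The dual form of (2.2) gives $\sum_jg_j^2(x)\le n^{-1}E(\bar g^{\,a}(x))^2$, so we may take $v=\delta^2/n$. Talagrand's inequality at the level $e^{-x}=n^{-2}$ and Lemma 2 now give
$$\limsup_{n\to\infty}E^*\|G_n'\|_\delta\le C\omega(\delta)+C\eta\quad\text{a.s.} \tag{2.14}$$

For $G_n''$ we first show that, for some finite constant $M_\eta$,
$$\limsup_{n\to\infty}n^{-1/2}\sum_{j\le n}F(X_j)1\{F(X_j)>\tau_n\}\le M_\eta\quad\text{a.s.} \tag{2.15}$$
For $n=2^l$ consider
$$S_l=n^{-1/2}\sum_{j\le2n}F(X_j)1\{\tau_n<F(X_j)\le\sqrt n\}.$$
Integrating the tail bound (1.3), we find
$$ES_l=O\Big(\frac{\sqrt n}{\tau_n\log\tau_n}\Big)=O(1),\qquad\operatorname{Var}S_l=O\Big(\frac{\log l}{l}\Big).$$
By (2.4) with $b=1$ and $t=2$, almost surely $S_l\le ES_l+2$ for large $l$. Since $\tau_n$ is eventually increasing and $\max_{j\le2n}F(X_j)=o(\sqrt n)$ a.s., (2.15) follows.

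Apply (2.13) with $z_j=Z_j1\{F(X_j)>\tau_n\}$ and $\Lambda=\Lambda_1$. Deleting summands does not increase $R$, so
$$\limsup_{n\to\infty}E^*\|G_n''\|_\delta\le C_K\rho(\delta)+CK^{-1/2}M_\eta\quad\text{a.s.}$$
Combine this with (2.14) and (2.9), and let $\delta\downarrow0$, $K\to\infty$ and $\eta\downarrow0$, in this order. □

We turn to the counterexamples. An allocation of $m$ balls to $l$ cells is a point of $\{1,\dots,l\}^m$. Its *load vector* $v=(v_1,\dots,v_l)$ lists the numbers of balls in the cells. Put $M_s(v)=\sum_j(v_j)_s$, and let $P_v$ be the uniform law on the allocations whose load vector is a rearrangement of $v$.

**Lemma 4.** *For each $k\ge2$ there is a $\vartheta\in(0,1)$ with the following property. If $l$ is large, $m$ is an integer and $m,t_2,\dots,t_k\in[(1-\vartheta)l,(1+\vartheta)l]$, then some load vector for $m$ balls and $l$ cells has entries at most $k+2$ and satisfies $|M_s(v)-t_s|\le C$ for $2\le s\le k$, where $C$ depends only on $k$.*

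*Proof.* Let $p_i$ be the probability that a uniform permutation of $k+2$ objects has $i$ fixed points. Then $p_0,\dots,p_k>0$ and $\sum_ip_i(i)_s=1$ for $0\le s\le k$. Put $t_0=l$, $t_1=m$, $x_{k+1}=0$ and $x_{k+2}=lp_{k+2}$, and solve the triangular system
$$\sum_{i=0}^{k+2}x_i(i)_s=t_s,\qquad0\le s\le k,$$
for $x_0,\dots,x_k$. If $\vartheta$ is small, then $x_i\ge lp_i/2$. Round $x_i$ down for $i\ge2$, and recompute $x_1$ and $x_0$ from the equations with $s=1$ and $s=0$. All changes are bounded, and for large $l$ the results are nonnegative integers. Take $x_i$ cells with load $i$. □

**Lemma 5.** *Given $k\ge2$ and $B>0$, there is an $\alpha>0$ such that the following holds for large $l$. Let $|m-l|\le l^{2/3}$ and $\lambda=m/l$, and let the load vector $v$ satisfy*
$$|M_s(v)-l\lambda^s|\le B\quad(2\le s\le k/2),\qquad M_s(v)\le Bl\quad(k/2<s\le k).$$
*Then there is a $k$-wise independent law $Q$ on allocations with $Q\ge\alpha P_v$.*

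*Proof.* Let $P_0$ be the uniform law on all allocations. Put $y_s=(M_s-l\lambda^s)/\sqrt l$, and call a monomial $y^e=\prod_{s=2}^ky_s^{e_s}$ *admissible* if $\sum se_s\le k$. The constant 1 is admissible.

Take the indicator that $k$ given balls fall into prescribed cells, and average it over all permutations of the balls and of the cells. The result is a symmetric polynomial of degree at most $k$ in the loads. Since $M_1=m$ is constant, it is a linear combination of admissible monomials. Thus a law invariant under these permutations is $k$-wise independent if it gives every admissible monomial the same mean as $P_0$ does.

For a small $\kappa>0$, depending on $k$ and $B$, Lemma 4 provides a load vector $v'$ with
$$y_s(v')=-\kappa y_s(v)+O(l^{-1/2}),\qquad2\le s\le k.$$
Let $\nu=(\kappa P_v+P_{v'})/(1+\kappa)$. Under $\nu$, an admissible monomial has at most one factor with $s>k/2$, and this factor is $O(\sqrt l)$. All other factors are $O(l^{-1/2})$. If a factor with $s>k/2$ stands alone, its mean is $O(l^{-1/2})$ by the choice of $v'$. Hence $E_\nu y^e=O(1)$ for all admissible $e$.

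We use the following theorem of Holst (1972). Let $\Pi_\lambda$ be Poisson with mean $\lambda$, and let $f$ be a polynomial. As $l\to\infty$ and $\lambda\to1$, the variable $l^{-1/2}\sum_j(f(v_j)-Ef(\Pi_\lambda))$ is asymptotically centered normal under $P_0$, with variance
$$\operatorname{Var}f(\Pi_1)-\operatorname{Cov}^2(f(\Pi_1),\Pi_1).$$
This variance is positive unless $f$ is affine. Hence $y=(y_2,\dots,y_k)$ has a nondegenerate normal limit under $P_0$.

Put $\chi(y)=(1-|y|)^+$. The matrix $(E_0\chi(y)y^ey^{e'})$, indexed by admissible monomials, converges to a positive definite matrix. Inverting it, we find functions $g_e(y)$, bounded uniformly for large $l$, such that $E_0g_e(y)y^{e'}=1\{e=e'\}$. For a small fixed $\varepsilon>0$, the measure
$$Q=\varepsilon\nu+\Big(1-\varepsilon\sum_e(E_\nu y^e)\,g_e(y)\Big)P_0$$
is nonnegative and invariant. It agrees with $P_0$ on all admissible monomials, including 1. Take $\alpha=\varepsilon\kappa/(1+\kappa)$. □

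In the constructions below the rows are independent, and rows that are not specified are Efron's.

**Proof of Theorem 1(ii) and (iii).** For (ii), let $l=m=n$ be large and give one cell the load $t=\lfloor n^{1/k}\rfloor$. Fill the other cells by Lemma 4, with $t_s=n-(t)_s$ for $s\le k/2$ and $t_s=n$ otherwise. The resulting vector satisfies the conditions of Lemma 5, and we use the law $Q$ for row $n$. For each $j\le n$, with probability at least $\alpha/n$ we have $N_j=t$ while all other counts are at most $k+2$. In that case
$$|\mu_n|\ge\frac{\lfloor n^{1/k}\rfloor}{n}|X_j|-\frac{k+2}n\sum_{i\le n}|X_i|. \tag{2.16}$$
The last term is bounded a.s. Since $E|X|^{k/(k-1)}=\infty$, almost surely there are indices $j_r$ with $j_{r+1}>2j_r$ and $|X_{j_r}|/j_r^{1-1/k}\to\infty$. Fix such data. The events just described, with $j=j_r$ and $j_r\le n\le2j_r$, are independent, and their probabilities have an infinite sum. Infinitely many of them occur, so (2.16) proves (ii).

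For (iii), let all entries of row $n$ equal a single uniformly chosen index with probability $1/n$, and let them form a uniform permutation otherwise. Two given entries take any prescribed pair of values with probability $n^{-2}$. Choose $\varepsilon>0$ with $P\{|X-EX|>\varepsilon\}>0$. Almost surely
$$\liminf_{n\to\infty} nP^*\{|\mu_n-EX|>\varepsilon\}>0,$$
and the second Borel–Cantelli lemma applies. □

**Proof of Theorem 3(ii).** We build one stage for each integer $H\ge1$ and then combine the stages.

*The rows.* Fix an integer $c_0\ge16/\vartheta$, with $\vartheta$ from Lemma 4 for $k=5$. Let $l$ be large and $|m-l|\le l^{2/3}$. For $h=1,\dots,H$, give the load $2^{H-h}+1$ to $\lfloor l4^{h-H}/(c_0H)\rfloor$ cells. The squares of these loads sum to at most $4l/c_0$. By Lemma 4 we can fill the remaining cells so that the whole vector $v$ has $m$ balls and $M_2(v)=l\lambda^2+O(1)$. The loads are bounded in terms of $H$, so Lemma 5 with $k=5$ gives a law $Q\ge\alpha P_v$, where $\alpha=\alpha(H)$. Put $A=\lceil1/\alpha\rceil$.

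Given $n=Al$ and a partition of $\{1,\dots,n\}$ into blocks $C_1,\dots,C_A$ of size $l$, define a row as follows. Assign the $n$ draws to the blocks independently and uniformly. Then allocate the draws within the blocks independently, using $Q$ in a block that received $m$ draws with $|m-l|\le l^{2/3}$, and the uniform law in any other block. This row is five-wise independent.

Regard $Q$ as a mixture in which $P_v$ has weight $\alpha$, and call a block *active* if this component is selected. As $n\to\infty$, some block is active with probability at least $1-e^{-1}-o(1)$.

*The functions.* For large $z$ put
$$d=\lfloor\kappa\log z\rfloor,\qquad i_0=2c_0H4^Hd,\qquad n_0=\lceil(zH2^Hd)^2\rceil,\qquad p=2Ai_0/n_0,$$
where $\kappa=\kappa(H)>0$ is so small that $(2A)^{Ai_0}\le z$. Then
$$p\le4Ac_0/(Hdz^2). \tag{2.17}$$
Since $V$ violates (1.3), there are arbitrarily large $z$ with $P\{V>z\}\ge p$. We use only such $z$, and assume $d\ge A^3$.

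An observation consists of $V$ and auxiliary independent randomness. Using the latter, we *mark* the observation on an event of probability $p$ contained in $\{V>z\}$. Independently, we give it a sign, a color in $\{1,\dots,A\}$ and a label in $\{1,\dots,D\}$, all uniform and independent. The integer $D$ will be taken large after $z$ has been chosen. Let $Y\in\mathbb R^{A\times D}$ be zero for an unmarked observation. For a marked one, let its only nonzero entry be $z$ times the sign, in the position given by the color and the label.

For $x\in\mathbb R^{A\times D}$, let $S_{gh}(x)$ be the sum of the $4^hd$ largest absolute values among the entries of color $g$, and define the norm
$$\|x\|_0=\max_{g\le A}\sum_{h=1}^H2^{-h}S_{gh}(x).$$
It is the maximum of finitely many linear forms. Composing these forms with $Y$ gives a finite class $\mathcal F^{(H)}$ of centered functions bounded in modulus by $V$.

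*The empirical process is small.* We claim that for large $D$ and all $n$,
$$E\Big\|\sum_{j\le n}Y_j\Big\|_0\le7z\sqrt{d\mu}\le14\sqrt{c_0n/H},\qquad\text{where }\mu=np/A. \tag{2.18}$$
The second inequality follows from (2.17). If $\mu\le A$, the triangle inequality gives the bound $zA\mu\le z\sqrt{d\mu}$.

Let $\mu>A$, and let $T_g$ be the number of marked observations of color $g$. Then $E\max_gT_g\le\mu+\sqrt{A\mu}\le2\mu$. The entries hit by exactly one marked observation form a vector of norm at most
$$z\max_g\sum_h2^{-h}\min(T_g,4^hd)\le4z\big(d\max_gT_g\big)^{1/2},$$
and the mean of this is at most $6z\sqrt{d\mu}$. An entry hit $t\ge2$ times has conditional fourth moment at most $6z^4(t)_2$. Hence the largest modulus of such an entry has mean at most $z(6A\mu^2/D)^{1/4}$. Since $\|x\|_0\le2^{H+1}d\|x\|_\infty$, these entries contribute at most $z\sqrt{d\mu}$ when $D$ is large. This proves (2.18).

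*The bootstrap process is large for some $n$.* With probability tending to one as $z\to\infty$, each color $g$ has at least $i_0$ marked observations among the first $n_0$. Let $J_g$ be the set of indices of the first $i_0$ of them. By increasing $D$, we can also make the first $2n_0$ labels distinct with probability as close to one as we wish.

For every multiple $n$ of $A$ in $(n_0,2n_0]$, choose the partition $C_1,\dots,C_A$ uniformly at random, independently for different $n$. Given the sets $J_g$, each of these partitions satisfies
$$J_g\subset C_g\quad\text{for all } g \tag{2.19}$$
with probability at least $(2A)^{-Ai_0}\ge1/z$. There are at least $z^2/A-1$ partitions. By Fubini's theorem we can therefore fix nonrandom partitions such that, with probability tending to one as $z\to\infty$, the labels are distinct and (2.19) holds for at least one $n$.

Fix such data and such an $n$. Suppose that some block is active, and let $C_g$ be the first one. Its loads are a uniform rearrangement of $v$. So the number of $j\in J_g$ with $a_j=2^{H-h}$ is at least a hypergeometric variable with mean $(2-o(1))4^hd$. By Chebyshev's inequality, with probability tending to one this number is at least $4^hd$ for every $h\le H$. Since the labels are distinct, we then have
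$$\Big\|\sum_{j\le n}a_jY_j\Big\|_0\ge z\sum_{h=1}^H2^{-h}\,4^hd\,2^{H-h}=zH2^Hd\ge\sqrt n/2 .$$
As $1-e^{-1}>1/2$, for large $z$ this gives
$$P^*\Big\{\max_{f\in\mathcal F^{(H)}}|G_n^*(f)|\ge1/2\Big\}\ge1/2. \tag{2.20}$$

*Combining the stages.* Choose $H_r$ with $14\sqrt{c_0/H_r}\le2^{-r}$, and use fresh auxiliary randomness at each stage $r=1,2,\dots$. Take the successive values of $z$ so large that the ranges $(n_0,2n_0]$ are disjoint and that, with probability at least $1-2^{-r}$, (2.20) holds for some $n$ in the $r$th range.

Let $\mathcal F$ consist of all the classes $\mathcal F^{(H_r)}$ and of $V$ multiplied by an independent random sign. Its envelope is $V$. By (2.18), the supremum of the empirical process over the stages after the $r$th has mean at most $2^{-r}$ for every $n$. Only finitely many other functions remain, so $\mathcal F$ is Donsker.

The function $\psi_r(x)=\min(1,\max_{f\in\mathcal F^{(H_r)}}|x(f)|)$ is 1-Lipschitz, and $E\psi_r(G)\le2^{-r}$ by (2.18). By (2.20) and the Borel–Cantelli lemma, almost surely for every large $r$ the $r$th range contains an $n$ with $\beta_n\ge1/4-2^{-r}$. □

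**Proof of Theorem 3(iii).** Apply Lemma 5 with $k=3$, $l=m=n$ and $v=(1,\dots,1)$. Then $P^*\{G_n^*=0\}\ge\alpha$ for large $n$. Let $f\in\mathcal F$ have positive variance, and put $\psi(x)=(\varepsilon-|x(f)|)^+$. We have $E^*\psi(G_n^*)\ge\alpha\varepsilon$, whereas $E\psi(G)=O(\varepsilon^2)$. A small fixed $\varepsilon>0$ gives the assertion. □
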